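# Limits of service-time inference from an equilibrium histogram of the supermarket model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lambadaris, Sid-Ali, Sun and Zhao estimate the rates of the exponential supermarket model from queue-length histograms at speed $\sqrt N$, and they suggest the stationary distribution as a route to nonparametric inference. We determine how far this route leads when the unknown is the service-time distribution, for FIFO servers, $L\ge2$ choices and a known arrival rate $\lambda$. First, the mean-field equilibrium need not identify the distribution. It identifies no lognormal law, and it identifies a Weibull law exactly when the shape is at least $1/2$. Second, for service times in $[a,b]$ with $0<a<b$, the minimax Wasserstein risk from one histogram of $N$ queues is asymptotic to $\pi(b-a)/(4\log_L\log N)$. Third, in the same class, the moment of order $j\ge2$ can be estimated with any polynomial exponent below $L^{1-j}$, and no exponent above this value is attainable when $L^{j-1}>2$. The last two results hold for independent draws from the mean-field equilibrium if $\lambda b<1$, and for the complete histogram of the stationary $N$-server network if $\lambda b\le 1/(L(L+1))$.

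## 1 Introduction

In the supermarket model of Vvedenskaya, Dobrushin and Karpelevich [17] and Mitzenmacher [14], every task inspects $L\ge2$ of $N$ queues and joins the shortest. With exponential service, equilibrium queue lengths have doubly exponential tails, and the longest queue holds about $\log_L\log N$ tasks [13]. Bramson, Lu and Prabhakar [3, 4] and Agarwal and Ramanan [1] extended the mean-field description to general service times.

The statistical study of the model is recent [18]. Lambadaris, Sid-Ali, Sun and Zhao [12] built a least squares estimator of the arrival and service rates from $m\gg\sqrt N$ histograms. Under a nondegeneracy condition on the mean-field trajectory, it is asymptotically normal at speed $\sqrt N$. They close by proposing the stationary distribution as a basis for nonparametric inference, with the interaction kernel of a related model in mind. In the supermarket model itself, the natural nonparametric unknown is the service-time distribution $G$.

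For a single station, estimation of $G$ is well developed. Polynomial and even nearly parametric rates are known from $M/G/1$ workloads [8, 15] and from $M/G/\infty$ queue lengths [7]. For $L=1$, the Pollaczek–Khinchine formula recovers every $G$ from the stationary queue-length law. We know of no identifiability theorem or risk bound for $G$ when $L\ge2$.

We show that a second choice removes almost all of this information. The equilibrium records the Laplace transform of $G$ at just one point per queue length, and these points tend to zero. This has three consequences.

- Common service laws are not identifiable from the mean-field equilibrium (Theorem 3.1).
- For laws on $[a,b]$, the minimax Wasserstein risk from one histogram has order $1/\log\log N$, and we find its exact constant (Theorem 3.2).
- In the same class, the best polynomial exponent for the $j$-th moment is $L^{1-j}$ whenever this is below $1/2$. Thus the speed $\sqrt N$ is lost at the third moment when $L=2$, and at the second when $L\ge3$ (Theorem 3.3).

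The last two results hold for a sample from the mean-field equilibrium when $\lambda b<1$, and for the exact finite network when $\lambda b\le1/(L(L+1))$.

The finite network is the harder case, because two laws with the same equilibrium can produce different fluctuations around it. We place priors on $G$ that shift the mean of each visible coordinate of the histogram by much more than its fluctuation. The law of the data then forgets the fluctuations in total variation.

Several ingredients come from earlier work. The equilibrium equations and their solution by exponential sums appear in [1, Theorem 3.3 and Lemma 4.1]; related recursions for one queue are in [9]. Comparison with a branching process at small load was used in [3]. Moment matching is a standard approach to Wasserstein bounds [10], and best polynomial approximation gave an exact minimax constant in [5]. Smoothing a lattice law with an embedded binomial variable is also a known device; see [16].

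Section 2 describes the model and its equilibrium. Section 3 introduces the data and the estimators and states the theorems. Section 4 gives examples, and Section 5 lists open questions. The longer proofs are in the appendices.

## 2 The supermarket model with general service times

### 2.1 The setting

There are $N$ FIFO servers, and tasks arrive in a Poisson stream of rate $N\lambda$. Each task carries a list of $L\ge2$ servers, drawn uniformly with replacement, and joins the first shortest queue on its list. By symmetry this is equivalent to uniform tie-breaking. Service times are independent with law $G$ on $(0,\infty)$.

We write $G(f)=\int f\,dG$, $\bar G(y)=G((y,\infty))$, $G^*(z)=G(e^{-zx})$ and $m_j(G)=G(x^j)$. We always assume $\lambda m_1(G)<1$. Let $Q_k$ be the number of queues with at least $k$ tasks, and put $\hat s_k=Q_k/N$. Knowing $(Q_k)_{k\ge1}$ is the same as knowing the histogram.

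### 2.2 The mean-field equilibrium

For a nonincreasing sequence $s$ with $s_0=1$, define
$$
\varrho_k=s_k-s_{k+1},\quad \lambda_k=\lambda\sum_{i=0}^{L-1}s_k^is_{k+1}^{L-1-i},\quad c_1=\lambda(1-s_2^L),\quad c_k=\lambda(s_k^L-s_{k+1}^L)\ \ (k\ge2). \tag{2.1}
$$
A queue of length $k$ receives tasks at rate $\lambda_k$ if its competitors are independent with tail $s$. The FIFO queue with these arrival rates and service law $G$ is called the *cavity queue* [4].

**Definition 2.1.** A sequence $s$ with $s_k\to0$ is an *equilibrium* of $G$ if the cavity queue has a stationary regime whose length $X$ satisfies $\mathbb P(X\ge k)=s_k$ for all $k$.

Let $P_{ik}(y)$ be the transition probabilities of the pure birth process with rates $\lambda_1,\lambda_2,\dots$, and set
$$
q_k(y)=\sum_{i=1}^kc_iP_{ik}(y),\qquad \psi_k(x)=\int_0^xq_k(y)\,dy,\qquad v_{ik}=\prod_{l=1}^{i-1}\Big(1-\frac{\lambda_k}{\lambda_l}\Big).
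$$

**Proposition 2.1.** *There is exactly one equilibrium $s=s(G)$. It is strictly decreasing, and $s_1=\lambda m_1(G)$. Given $s_1,\dots,s_k$, the term $s_{k+1}$ is the only solution in $[0,s_k]$ of*
$$
\varrho_k=G(\psi_k). \tag{2.2}
$$
*Moreover, for $k\ge1$,*
$$
G^*(\lambda_k)=1-\lambda_k\,\frac{\sum_{i=1}^kv_{ik}\varrho_i}{\sum_{i=1}^kv_{ik}c_i}. \tag{2.3}
$$

**Proof.** See Appendix A. □

Under regularity assumptions that include a density, [1] proves existence, and uniqueness for $L=2$. We include a proof because we need atoms and general $L$.

### 2.3 Bounded service times

Fix $0<a<b<1/\lambda$, and let $\mathcal G$ be the set of probability laws on $[a,b]$. In statements about $\mathcal G$, the positive constants $c,C$ depend only on $L,\lambda,a,b$ and on parameters declared fixed. These constants and all $o(1)$ terms are uniform over $\mathcal G$ and locally uniform in $\lambda$. Put $\Lambda_k=\lambda_1\cdots\lambda_{k-1}$.

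**Lemma 2.1.** *For $G\in\mathcal G$ and $k\ge1$,*
$$
(Ck)^{-Ck}s_k^L\le s_{k+1}\le\lambda b\,s_k^L,\qquad (Ck)^{-k}\Lambda_k\le s_k\le C^k\Lambda_k,\qquad cL^k\le\log\frac1{s_k}\le CL^k .
$$

**Proof.** See Appendix A. □

**Proposition 2.2.** *Let $G\in\mathcal G$ and $\lambda b\le1/(L(L+1))$. The $N$-server network has a unique stationary regime. In it, for large $N$ and all $k$,*
$$
\mathbb E(Q_k-Ns_k)^2\le(\log N)^C(1+Ns_k). \tag{2.4}
$$

**Proof.** See Appendix B. □

## 3 Statistical inference of the service-time distribution

### 3.1 The data

The rate $\lambda$ is taken as known. This only fixes the unit of time, which a stationary histogram cannot reveal. We observe $(Q_k)_{k\ge1}$ in one of two schemes.

- **(I)** The $N$ queue lengths are independent with tail $s(G)$, and $\lambda b<1$.
- **(S)** They are the lengths at one instant in the stationary $N$-server network, and $\lambda b\le1/(L(L+1))$.

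The bound (2.4) holds in both schemes. In particular, $\hat s_1/\lambda$ estimates the mean service time with error $N^{-1/2}$, up to a logarithmic factor in scheme (S).

### 3.2 Identifiability

In this subsection $G$ may have unbounded support. Call $G$ *identifiable* if no other service law has the equilibrium $s(G)$.

**Theorem 3.1.** *Let $s=s(G)$. A law $G'$ has equilibrium $s$ if and only if $G'^*(\lambda_k)=G^*(\lambda_k)$ for all $k\ge1$. Furthermore:*

*(a) $G$ is identifiable if $\sum_ks_k^{L-1}=\infty$. It is also identifiable if all its moments are finite and determine it among laws on $(0,\infty)$.*

*(b) Suppose that $G$ has a density which exceeds $x^{-p}$ for some $p$ and all large $x$. Then $G$ is identifiable if and only if $\sum_ks_k^{L-1}=\infty$.*

*(c) Suppose that $m_3(G)<\infty$ and that $G$ has a density which exceeds $\exp(-x^\beta)$ for some $\beta\in(0,1/2)$ and all large $x$. Then $G$ is not identifiable.*

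**Proof.** See Appendix C. □

For $L=2$, a law as in (b) is identifiable exactly when its equilibrium mean queue length is infinite.

### 3.3 The estimators

Let $K\ge2$ and let $t=(t_1,\dots,t_K)$ satisfy $1>t_1>\dots>t_K>0$. Compute $\lambda_k,c_k,\varrho_k,\psi_k$ from $t$ for $k<K$, and put
$$
V_t=\operatorname{span}\{1,\ x,\ e^{-\lambda_1x},\dots,e^{-\lambda_{K-1}x}\}.
$$
Define a linear functional $\Gamma_t$ on $V_t$ by $\Gamma_t(1)=1$ and $\Gamma_t(x)=t_1/\lambda$, with $\Gamma_t(e^{-\lambda_kx})$ equal to the right side of (2.3).

**Lemma 3.1.** *We have $s_k(G)=t_k$ for $1\le k\le K$ if and only if $G(f)=\Gamma_t(f)$ for all $f\in V_t$.*

**Proof.** Integrating the triangular identity (A.3) shows that $1,x,\psi_1,\dots,\psi_{K-1}$ span $V_t$ and that $\Gamma_t(\psi_k)=\varrho_k$. Now apply Proposition 2.1. □

Write $D=d/dx$. The space $V_t$ is the kernel of
$$
\mathcal D=D^2\prod_{k=1}^{K-1}(D+\lambda_k).
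$$
Hence each polynomial $p$ has a unique counterpart $I_tp\in V_t$ with the same derivatives of orders $0,\dots,K$ at the origin. We estimate $G(p)$ by
$$
\hat\Gamma_K(p)=\Gamma_t(I_tp),\qquad t=(\hat s_1,\dots,\hat s_K).
$$
If this $t$ is not admissible, the estimators below take an arbitrary fixed value.

*Moments.* Fix $\eta\in(0,1)$, let $K$ be the largest $k$ with $Q_k\ge N^\eta$, and put $\hat m_j=\hat\Gamma_K(x^j)$.

*The distribution.* Take
$$
K=\Big\lfloor\log_L\frac{\log N}{\log\log N}\Big\rfloor,\qquad r=\Big\lceil\frac K{\sqrt{\log K}}\Big\rceil,\qquad n=K-r.
$$
Let $x(\phi)=\frac{a+b}2+\frac{b-a}2\cos\phi$, and define polynomials $T_i$ by $T_i(x(\phi))=\cos i\phi$. Let $\tilde G$ be the image under $x(\cdot)$ of the signed measure
$$
\frac1\pi\Big(1+2\sum_{i=1}^n\beta_i\,\hat\Gamma_K(T_i)\cos i\phi\Big)d\phi\ \text{ on }[0,\pi],\qquad \beta_i=\frac{i\pi}{2(n+1)}\cot\frac{i\pi}{2(n+1)}.
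$$
Rearrange the distribution function of $\tilde G$ increasingly on $[a,b)$ and clip it to $[0,1]$. This defines $\hat G\in\mathcal G$.

### 3.4 The minimax risk for the distribution

Let $W_1$ be the Wasserstein distance, that is, the $L^1$ distance between distribution functions.

**Theorem 3.2.** *In each of the schemes (I) and (S), as $N\to\infty$,*
$$
\inf_{\check G}\ \sup_{G\in\mathcal G}\ \mathbb E_G\,W_1(\check G,G)=(1+o(1))\,\frac{\pi(b-a)}{4\log_L\log N},
$$
*where the infimum is over all estimators. The estimator $\hat G$ attains the right side.*

**Proof.** See Appendix D for the upper bound and Appendix E for the lower bound. □

**Remark 1.** Spreading a smaller sample over time does not help. In the network of scheme (S), poll $N'\le N^{1-\eta}$ independently and uniformly chosen servers at any deterministic times, and record only their queue lengths.

Let $k_0$ be the first index with $Ns_{k_0}\le1$. By (2.4) and Lemma 2.1, the expected squared Hellinger distance between the normalized histogram and $\varrho$ is at most
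$$
\sum_{k<k_0}\frac{\mathbb E(\hat s_k-\hat s_{k+1}-\varrho_k)^2}{\varrho_k}+\mathbb E\hat s_{k_0}+s_{k_0}\le N^{-1+o(1)}.
$$
The polls are independent given the network. They are therefore within $N^{-\eta/2+o(1)}$ in total variation of an independent sample from $\varrho$. So Theorem 3.2 holds for these data with $N'\to\infty$ in place of $N$.

### 3.5 The optimal exponents for the moments

**Theorem 3.3.** *Fix an integer $j\ge2$ and $\eta\in(0,1)$, and put $\gamma=L^{1-j}$. The following hold in each of the schemes (I) and (S).*

*(a) $\displaystyle\lim_{N\to\infty}\sup_{G\in\mathcal G}\mathbb P_G\big(|\hat m_j-m_j(G)|>N^{-\gamma+\eta}\big)=0$.*

*(b) If $\gamma<1/2$, then, with the infimum over all estimators,*
$$
\limsup_{N\to\infty}\ \inf_{\check m}\ \sup_{G\in\mathcal G}\ \mathbb P_G\big(|\check m-m_j(G)|>N^{-\gamma-\eta}\big)\ge\frac12 .
$$

**Proof.** See Appendix D for (a) and Appendix E for (b). □

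## 4 Examples

Theorem 3.1 gives the following classification at every load below one.

| Service law | Identifiable from $s(G)$? |
|---|---|
| Bounded, exponential, gamma, phase-type | Yes |
| Weibull with shape $\beta$ | Exactly when $\beta\ge1/2$ |
| Lognormal | No |
| Pareto with index $\beta>1+\frac1{2(L-1)}$ | No |
| Pareto with index $1<\beta<1+\frac1{2(L-1)}$ | Yes |

The first three rows follow from parts (a) and (c), together with Carleman's criterion $\sum_jm_j^{-1/(2j)}=\infty$ for moment determinacy.

The Pareto rows follow from part (b) and [4, Theorems 1.1–1.3]. Those theorems give
$$
\frac{\log(1/s_k)}{\log k}\to\frac{\beta-1}{1-(L-1)(\beta-1)}\qquad\text{for }1<\beta<\frac L{L-1},
$$
and at least geometric decay of $s_k$ for $\beta\ge L/(L-1)$. As noted in [4], their proofs use asymptotic independence only for the existence of an equilibrium, which Proposition 2.1 supplies.

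Thus identifiability is lost as the service tail becomes heavier, and it returns when the tail is very heavy.

## 5 Conclusions and perspectives

For bounded service times, a histogram of $N$ queues carries about $\log_L\log N$ numbers that are informative about $G$. The mean can be estimated at essentially the parametric speed, but the exponents for higher moments decay geometrically, and the risk for the whole law is doubly logarithmic. The constant in Theorem 3.2 is an asymptotic statement: $\log_2\log N$ is still below 4 at $N=10^6$.

Three questions remain open. We have not treated the finite network above the load in scheme (S), or with unbounded service times. We have not determined the subpolynomial factors in Theorem 3.3, which would decide whether the second moment can be estimated at speed exactly $\sqrt N$ when $L=2$. Finally, our lower bounds do not cover a sequence of complete histograms, as used in [12]. Transients and time correlations may reveal much more about $G$ than the equilibrium does.

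## Appendix A. Proofs of Proposition 2.1 and Lemma 2.1

**The equations.** In an equilibrium, jumps from $k$ to $k+1$ occur at rate $\lambda_k\varrho_k=\lambda(s_k^L-s_{k+1}^L)$, and so do the reverse jumps. Hence services begin with $i$ tasks present at rate $c_i$. Let $R$ be the residual service time. Integrating over the age of the current service gives
$$
\mathbb P(X=k,\ R>x)=\int_0^\infty q_k(y)\,\bar G(y+x)\,dy,\qquad k\ge1. \tag{A.1}
$$
Taking $x=0$ gives (2.2). Summing over $k$ gives $s_1=\lambda m_1$.

**Uniqueness.** Write $P_{i,>k}=\sum_{l>k}P_{il}$. Then $\lambda_k\psi_k=\sum_{i\le k}c_iP_{i,>k}$ and $P_{k,>k}(x)=1-e^{-\lambda_kx}$. So, for $s_k>0$, equation (2.2) is equivalent to
$$
\lambda(s_k^L-s_{k+1}^L)\,G^*(\lambda_k)=\begin{cases}\lambda(1-s_1^L)(1-G^*(\lambda_1)),&k=1,\\ \sum_{i<k}c_i\,G(P_{i,>k}),&k\ge2.\end{cases} \tag{A.2}
$$
As $s_{k+1}$ increases, so does $\lambda_k$. The left side strictly decreases and the right side does not decrease. There is thus at most one solution.

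**Existence.** Construct $s$ recursively from $s_1=\lambda m_1$. At $s_{k+1}=s_k$ we have $\varrho_k=0<G(\psi_k)$. At $s_{k+1}=0$, the bound $\sum_{i\le k}\psi_i(x)<\lambda x$ gives
$$
G(\psi_k)<s_1-\sum_{i=1}^{k-1}\varrho_i=s_k=\varrho_k.
$$
By continuity there is a solution in $(0,s_k)$. Summing (2.2) gives $s_1-s_\infty=s_1(1-s_\infty^L)$, so $s_\infty=0$.

For $k\ge2$, equation (A.2) balances the flows across the cut between $k-1$ and $k$ for the chain of queue lengths at service starts. Hence $(c_i/\lambda)$ is an invariant probability for that chain. Between successive service starts, the mean time at level $k\ge1$ is $G(\psi_k)/\lambda=\varrho_k/\lambda$. The mean idle time is $c_1G^*(\lambda_1)/(\lambda\lambda_0)=\varrho_0/\lambda$. Therefore $s$ is an equilibrium.

**The inversion formula.** For any strictly decreasing sequence we have $q_i'=\lambda_{i-1}q_{i-1}-\lambda_iq_i$, with $q_0=0$ and $q_i(0)=c_i$. Also $\lambda_i(v_{i+1,k}-v_{ik})=-\lambda_kv_{ik}$ and $v_{k+1,k}=0$. It follows that
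$$
\sum_{i\le k}v_{ik}\,q_i(y)=\kappa_ke^{-\lambda_ky},\qquad \kappa_k=\sum_{i\le k}v_{ik}c_i\ge c_1, \tag{A.3}
$$
where $v_{ik}>0$ for $i\le k$. Integrating against $\bar G(y)\,dy$ gives (2.3).

**Proof of Lemma 2.1.** Since $P_{i,>k}$ is nondecreasing and service times are at most $b$, (A.1) gives
$$
s_{k+1}\le b\sum_ic_i\,G(P_{i,>k})=b(\lambda_k\varrho_k+\lambda s_{k+1}^L)=\lambda b\,s_k^L\le b\lambda_ks_k .
$$
Iterating yields $s_k\le C^k\Lambda_k$. In the other direction, as in [4, Proposition 3.1], count only services that begin at level 1:
$$
\mathbb P(X=k,\ R>a/2)\ge c_1\int_0^{a/2}P_{1k}(y)\,dy\ge c_1e^{-L\lambda a}\frac{(a/2)^k}{k!}\Lambda_k\ge(Ck)^{-k}\Lambda_k. \tag{A.4}
$$
Using this at level $k+1$, with $\lambda_k\ge\lambda s_k^{L-1}$, gives $s_{k+1}\ge(Ck)^{-Ck}s_k^L$. The increments of $L^{-k}\log(1/s_k)$ are therefore nonnegative and uniformly summable. Since $\lambda a\le s_1\le\lambda b$, the last claim follows.

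## Appendix B. Proof of Proposition 2.2

**Shadow queues.** Put $\sigma=L\lambda b\le1/(L+1)$. Attach to each server a *shadow queue* that receives work $b$ from every task listing that server. It is an $M/D/1$ queue of load at most $\sigma$, and its workload dominates the true workload.

The $N$ stationary shadow queues are simultaneously empty with positive probability. By ergodicity this happens at arbitrarily early and late times. Starting the network empty at such times defines a stationary regime, with which every other initial state eventually couples.

**The tree.** A *node at time $t$* carries an independent Poisson stream of tasks of rate $L\lambda$ on $(-\infty,t)$. Each task has a service time and a list in which the node occupies a uniform position. The other $L-1$ positions are new nodes at the arrival time of the task.

Start from a root at time 0. At each node keep only the tasks in the shadow busy period in progress, together with their new nodes. Call the result $\mathcal T$, and let $|\mathcal T|$ be its number of tasks.

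The size $B$ of a shadow busy period has an exponential tail, and $\mathbb EB^2=(1-\sigma)^{-3}$. A fixed time lies in a busy period of size $i$ with probability $\sigma(1-\sigma)i\,\mathbb P(B=i)$. So the mean number of children of a node is at most $(L-1)\sigma/(1-\sigma)^2<1$, and
$$
\mathbb P(|\mathcal T|>x)\le Ce^{-cx}. \tag{B.1}
$$
The true queue is empty when a shadow busy period starts. Hence $\mathcal T$ determines the state of the root, working up from the leaves. As its time varies, the root is a stationary queue whose competitors are independent copies of its own marginal. By Proposition 2.1 it is the cavity queue of $s(G)$.

We prove a stronger statement than (2.4), for later use. Let each task carry a pair of service times with any joint law on $[a,b]^2$, and run the two resulting networks together. Let $\xi_i$ record the lengths and residual service times of server $i$ at time 0 in both networks. Let $\xi$ be the same record for the root. We claim that, for measurable $f$ with $|f|\le1$,
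$$
\mathbb E\Big(\sum_{i=1}^Nf(\xi_i)-N\,\mathbb Ef(\xi)\Big)^2\le(\log N)^C\big(1+N\,\mathbb E|f(\xi)|\big). \tag{B.2}
$$

**Exploration.** Put $\tau=(\log N)^2$. Use only the tasks in the window $[-2b\tau,0]$, with shadow queues started empty at $-2b\tau$. To *open* a server is to reveal all tasks in the window that list it. A server is *seen* if it is the starting server or appears on a revealed list.

The exploration from $i$ imitates the construction of $\mathcal T$. It opens $i$ and keeps the tasks in the busy period in progress at time 0. For each kept task, it opens the other listed servers and repeats this step just before that task's arrival. It *fails*, and stops, in either of two cases:

- more than $\tau$ tasks have been kept;
- at some opening, the other $L-1$ entries of the newly revealed lists are not all distinct and previously unseen.

At most $L\tau$ servers are opened. Let $Z_i$ be the set of seen servers.

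Let $\Omega_0$ be the event that every stationary shadow queue empties during $[-2b\tau,-b\tau]$ and that no server is listed by more than $\tau$ tasks in the window. Then $\mathbb P(\Omega_0^c)\le CNe^{-c\tau}$. On $\Omega_0$ we have $|Z_i|\le C\tau^2$, and the windowed and stationary shadow queues agree on $[-b\tau,0]$. A busy period in progress with $z$ tasks began at most $zb$ earlier. So a successful exploration keeps only tasks in $[-b\tau,0]$, and on $\Omega_0$ it computes the true $\xi_i$.

**Means.** Suppose that at most $C\tau^2$ servers have been seen. The tasks newly revealed at the next opening form a Poisson process. Those listing the opened server once, and otherwise distinct unseen servers, have rate $L\lambda(1-O(\tau^2/N))$, and the position of the opened server is uniform. The remaining tasks have rate $O(\tau^2/N)$. The probability that some two tasks of the first kind share another entry is $O(\tau^2/N)$.

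Each opening can thus be coupled to a tree node with error $O(\tau^3/N)$. On the tree, the window and the stopping rule matter only with probability $C\tau e^{-c\tau}$, by (B.1) and the exponential tail of busy periods. Hence, with probability $1-O(\tau^4/N)$, the exploration succeeds and returns a coupled copy of $\xi$.

**Variances.** Let $g_i\in[-1,1]$ be a fixed function of the outcome of the exploration from $i$. Resample independently all tasks that list a server opened from server 1. The new input has the original law and is independent of the exploration from 1. Denote the corresponding quantities by $g_i'$ and $Z_i'$.

If $Z_i'\cap Z_1=\emptyset$, no removed or added task lists a server opened from $i$ in the new input, so $g_i'=g_i$. By symmetry, $\sum_i\mathbb P(v\in Z_i')=\mathbb E|Z_1|$ for each server $v$. Therefore
$$
\operatorname{Var}\sum_ig_i=N\sum_i\mathbb E[g_1(g_i-g_i')]\le2N\,\mathbb E\big[|g_1||Z_1|\big]\,\mathbb E|Z_1|\le C\tau^4(1+N\,\mathbb E|g_1|).
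$$

Apply this first to the indicator of failure. The number $F$ of failed explorations then satisfies $\mathbb EF^2\le C\tau^8$. Apply it next to the function equal to $f$ of the computed state on success and to 0 on failure. Its mean and absolute mean are within $C\tau^4/N$ of those of $f(\xi)$. On $\Omega_0$, its sum over $i$ differs from $\sum_if(\xi_i)$ by at most $F$. This proves (B.2), and hence (2.4).

## Appendix C. Proof of Theorem 3.1

Equal equilibria give equal values at the points $\lambda_k$ by (2.3). Conversely, equal values give equal means, because $\lambda_k\downarrow0$. Lemma 3.1 then applies for every $K$.

**(a)** A bounded analytic function on $\operatorname{Re}z>0$ vanishes identically if it has distinct zeros $\lambda_k\downarrow0$ with $\sum_k\lambda_k=\infty$. This is the Blaschke condition [11]. Apply it to $G^*-G'^*$ and use $\lambda_k\asymp s_k^{L-1}$.

For the second claim, suppose that $G'$ has the same equilibrium as $G$ and the same moments below order $j$. By monotone convergence,
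$$
m_j(G')=\lim_{z\downarrow0}\frac{j!}{(-z)^j}\Big(G'^*(z)-\sum_{i<j}\frac{m_i(G)(-z)^i}{i!}\Big).
$$
Taking $z=\lambda_k$ gives $m_j(G')=m_j(G)$. By induction all moments agree.

**A perturbation.** For the negative results, assume $\sum_k\lambda_k<\infty$ and put
$$
\mathcal B(z)=\prod_{k\ge1}\frac{z-\lambda_k}{z+\lambda_k}.
$$
This function is analytic off $(-\infty,0]$. The squared modulus of its $k$-th factor is $1-4\lambda_k\operatorname{Re}z/|z+\lambda_k|^2$. Hence
$$
\log|\mathcal B(z)|\le4\max(-\operatorname{Re}z,0)\sum_k\frac{\lambda_k}{\max(|z|,\lambda_k)^2},\qquad|\arg z|\le\frac{3\pi}4. \tag{C.1}
$$
We choose below a nonzero analytic multiple $H$ of $\mathcal B$. It is real on $(0,\infty)$, tends to 0 at the origin, and is $O((1+|z|)^{-2})$ on the right half-plane. By the Paley–Wiener theorem [11],
$$
h(x)=\frac1{2\pi}\int_{\mathbb R}e^{ixy}H(iy)\,dy
$$
is real, vanishes for $x<0$, and has Laplace transform $H$.

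Suppose that, for some $x_0>0$, $|h(x-x_0)|$ is bounded by a multiple of the density of $G$. For small $\varepsilon$, the measure $G+\varepsilon h(x-x_0)\,dx$ is then a different probability law with the same Laplace values at all $\lambda_k$. So it suffices to make $h$ decay fast enough.

**(b)** Fix an integer $n\ge\max(p,2)$, and take $H(z)=\mathcal B(z)z^{2n+1}(1+z)^{-2n-3}$. By (C.1), $\mathcal B$ is uniformly bounded on the discs with centre $iy$ and radius $\min(y^2,1)/2$. For $l\le n$, Cauchy's estimates give
$$
|H^{(l)}(iy)|\le C|y|^{2n+1-2l}\quad(0<|y|\le1),\qquad |H^{(l)}(iy)|\le Cy^{-2}\quad(|y|\ge1).
$$
Integrating by parts $n$ times yields $|h(x)|\le C(1+x)^{-n}$.

**(c)** Sum (A.1) over levels at least $k+2$. A service that begins at level at most $k$ reaches $k+2$ by age $y$ with probability at most $\lambda_k^2y^2/2$. Therefore
$$
s_{k+2}\le\lambda m_1s_{k+1}^L+\lambda m_3\lambda_k^2/6\le Cs_k^2.
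$$
Since $s_k\to0$, we have $\sum_k\lambda_k^\alpha<\infty$ for every $\alpha>0$.

Choose $\alpha<1$ with $\alpha/(1+\alpha)>\beta$, and $\phi_0\in(\pi/2,3\pi/4)$ with $\alpha\phi_0<\pi/2$. By (C.1), $\log|\mathcal B(z)|\le C|z|^{-\alpha}$ for $|\arg z|\le\phi_0$. Take $H(z)=\mathcal B(z)\exp(-Az^{-\alpha})(1+z)^{-2}$ with $A$ large. Then $|H(z)|\le C\exp(-|z|^{-\alpha})(1+|z|)^{-2}$ in this sector. Turning the contour to the rays $\arg z=\pm\phi_0$ gives
$$
|h(x)|\le C\sup_{w>0}\exp\big(-w^{-\alpha}-xw|\cos\phi_0|\big)\le C\exp\big(-cx^{\alpha/(1+\alpha)}\big).
$$

## Appendix D. Proofs of the upper bounds

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to $[a,b]$. Throughout, $K$ is large, $r=\lceil K/\sqrt{\log K}\rceil$, $j\ge2$ is fixed, and $\gamma=L^{1-j}$. In every application $K=O(\log\log N)$, so $e^{CK^2}=N^{o(1)}$.

**Lemma D.1.** *Suppose that the rates computed from $t$ satisfy $\sum_{k<K}\lambda_k\le C$.*

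*(a) Each $f\in V_t$ satisfies $M(f):=\max_{i\le K}|f^{(i)}(0)|\le C^KK!\,\|f\|_1$. Some polynomial $p$ of degree at most $K+r$ satisfies $\|f-p\|_\infty\le e^{-K}\|f\|_1$.*

*(b) If $\deg p\le K-r$, then $\|I_tp-p\|_\infty\le e^{-K}\|p\|_\infty$.*

*(c) We have $\mathcal Dx^j\ge\Lambda_{K-j+2}$ on $[0,b]$, and $\|I_tx^j-x^j\|_\infty\le C^K\Lambda_{K-j+2}$.*

**Proof.** Write $\mathcal D=\sum_{i=0}^{K-1}e_iD^{K+1-i}$, where the $e_i$ are the elementary symmetric functions of the rates. Since $\sum_ie_i\le C$, the equation $\mathcal Df=0$ gives $|f^{(l)}(0)|\le C^lM(f)$ for all $l$. So the Taylor polynomial of degree $n\ge K$ approximates $f$ on $[0,b]$ within $C^nM(f)/n!$.

Every polynomial $p$ of degree at most $n$ satisfies
$$
|p^{(i)}(0)|\le i!\,C^{n+1}\|p\|_1. \tag{D.1}
$$
To see this, expand $p$ in the Legendre polynomials of $[a,b]$ and apply Cauchy's estimate on the unit circle.

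For (a), let $p$ be the Taylor polynomial of degree $K+r$. By (D.1), $M(f)\le C^KK!\|p\|_1$, so $\|f-p\|_\infty\le C^KK^{-r}\|p\|_1$. Since $K^{-r}\le e^{-K\sqrt{\log K}}$, we get $\|p\|_1\le2\|f\|_1$, and both claims follow.

For (b), $p$ is the Taylor polynomial of degree $K$ of $I_tp$. By (D.1), the error is at most $C^K\|p\|_\infty(K-r)!/K!\le e^{-K}\|p\|_\infty$.

For (c), the rates decrease, so $\Lambda_{i+1}\le e_i\le2^K\Lambda_{i+1}$. Only the terms with $i\ge K+1-j$ contribute to $\mathcal Dx^j$. Hence $\Lambda_{K-j+2}\le\mathcal Dx^j\le C^K\Lambda_{K-j+2}$ on $[0,b]$. The function $w=x^j-I_tx^j$ solves $\mathcal Dw=\mathcal Dx^j$ with zero initial data. Inverting each first-order factor multiplies the supremum on $[0,b]$ by at most $b$. □

**Lemma D.2.** *Let $G\in\mathcal G$ and $s=s(G)$. Suppose that $|t_k-s_k|\le\theta\sqrt{s_k}$ for $k\le K$, where $\theta\le e^{-K}\sqrt{s_K}$. Then $t$ is admissible, Lemma D.1 applies to it, and*
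$$
|\Gamma_t(f)-G(f)|\le e^{CK^2}\theta s_K^{-1/2}\|f\|_1\qquad(f\in V_t), \tag{D.2}
$$
$$
|\Gamma_t(I_tx^j)-G(I_tx^j)|\le e^{CK^2}\theta s_K^{\gamma-1/2},\qquad\|I_tx^j-x^j\|_\infty\le e^{CK^2}s_K^{L\gamma}. \tag{D.3}
$$

**Proof.** The first two assertions follow from $s_{k+1}\le\lambda bs_k$. The last bound in (D.3) follows from Lemmas D.1(c) and 2.1.

Make level $K$ absorbing by setting $\lambda_K=0$, $c_K=\lambda t_K^L$ and $\varrho_K=t_K$. Then $\sum_{k\le K}\psi_k=\lambda x$. So $1,\psi_1,\dots,\psi_K$ is a basis of $V_t$, and $\Gamma_t(\psi_k)=\varrho_k$ for all $k\le K$. Identity (A.3) remains valid for $k=K$. Truncate $s$ in the same way; (2.2) then holds for $s$ at all $k\le K$.

Put $\varepsilon_k=\theta/\sqrt{s_k}$. For $i\le k$, passing from $s$ to $t$ multiplies each of $\lambda_i,c_i,\varrho_i$ by $1+O(\varepsilon_k)$. This again uses $s_{i+1}\le\lambda bs_i$. Since
$$
P_{ik}=\lambda_i\cdots\lambda_{k-1}\;\big(e^{-\lambda_i\cdot}*\dots*e^{-\lambda_k\cdot}\big),
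$$
it multiplies $\psi_k$ pointwise on $[0,b]$ by $1+O(K\varepsilon_k)$. From now on the rates and the functions $q_k,\psi_k$ are those of $t$. By (2.2) and Lemma 2.1, a function $f=\alpha_0+\sum_{k=1}^K\alpha_k\psi_k/\Lambda_k$ satisfies
$$
|\Gamma_t(f)-G(f)|\le C^K\sum_{k=1}^K|\alpha_k|\varepsilon_k. \tag{D.4}
$$

It remains to bound the coefficients. The functions $\tilde q_l=q_l/\Lambda_l$ satisfy $(D+\lambda_l)\tilde q_l=\tilde q_{l-1}$, with $\tilde q_0=0$ and $0\le\tilde q_l(0)\le C^l$. Put $\mathcal D_k=\prod_{i=1}^{k-1}(D+\lambda_i)$ and $J_{kl}=(\mathcal D_k\tilde q_l)(0)$. Then $J_{kl}=0$ for $l<k$, and $|J_{kl}|\le C^K$. Applying $\mathcal D_k$ to (A.3), and using $v_{kk}\Lambda_k=\prod_{i<k}(\lambda_i-\lambda_k)$, gives $J_{kk}=\kappa_k\ge c$.

Now $z_k:=(\mathcal D_kf')(0)=\sum_{l\ge k}J_{kl}\alpha_l$. Back substitution yields
$$
|\alpha_k|\le e^{CK^2}\max_{k\le l\le K}|z_l|.
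$$
Since $|z_l|\le CM(f)$, Lemma D.1(a) and (D.4) give (D.2).

For $f=I_tx^j$ we have $z_l=(\mathcal D_lDx^j)(0)$. This vanishes for $l<j$. For $l\ge j$ it is at most $j!\,2^K\Lambda_{l-j+1}\le e^{CK^2}s_l^\gamma$. Thus $|\alpha_k|\le e^{CK^2}s_k^\gamma$. Since $\gamma\le1/2$, (D.4) gives the first bound in (D.3). □

**Upper bound in Theorem 3.2.** Here $K\sim\log_L\log N$ and $s_K\ge N^{-o(1)}$. By (2.4), Lemma D.2 applies to $t=(\hat s_1,\dots,\hat s_K)$ with $\theta=N^{-1/4}$, outside an event of probability $N^{-1/2+o(1)}$. When it applies, (D.2) and Lemma D.1(b) give $|\hat\Gamma_K(T_i)-G(T_i)|\le2e^{-K}$ for $i\le n$.

We use the theorem of Favard, Akhiezer and Krein [2]. If $g$ is $2\pi$-periodic and 1-Lipschitz, then its Fourier sum of degree $n$, with the $i$-th harmonic multiplied by $\beta_i$, is uniformly within $\pi/(2(n+1))$ of $g$.

Let $f$ be 1-Lipschitz with $f(a)=0$. Apply the theorem to $f(x(\phi))$, whose Lipschitz constant is at most $(b-a)/2$. This gives
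$$
|\tilde G(f)-G(f)|\le\frac{\pi(b-a)}{4(n+1)}+CKe^{-K}.
$$
Both measures have mass one. So the supremum of the left side over $f$ is the $L^1$ distance between their distribution functions. Rearrangement [6] and clipping cannot increase that distance. Finally, $n\sim\log_L\log N$, and the loss on the exceptional event is at most $b-a$.

**Theorem 3.3(a).** Let $k_0$ be the first index with $Ns_{k_0}\le1$. By (2.4), with probability $1-o(1)$,
$$
|Q_k-Ns_k|\le N^{\eta/4}\sqrt{1+Ns_k}\qquad\text{for all }k\le k_0.
$$
On this event the selected $K$ satisfies $K<k_0$, $Ns_K\ge N^\eta/2$ and $Ns_{K+1}\le2N^\eta$. So $K=\log_L\log N+O(1)$, and Lemma D.2 applies with $\theta=2N^{\eta/4-1/2}$. By (D.3) and Lemma 2.1,
$$
|\hat m_j-m_j(G)|\le N^{o(1)}\big(\theta N^{1/2-\gamma}+s_{K+1}^\gamma\big)\le N^{-\gamma+\eta/2+o(1)}.
$$

## Appendix E. Proofs of the lower bounds

Suppose that the equilibria of $G_+,G_-\in\mathcal G$ share the terms $s_1,\dots,s_K$. In scheme (I), the observations capped at $K$ have the same law under both. By Lemma 2.1, the two laws of the data are then within $2Ns_K^L$ in total variation. The next lemma replaces this argument in scheme (S).

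**Lemma E.1.** *Fix $\delta>0$ and $\eta\in(0,1/3)$, and put $\zeta=\eta/10$. Let $K$ and $G_\pm\in\mathcal G$ depend on $N$. Suppose that both laws dominate $\delta$ times Lebesgue measure on $[a,b]$, that their equilibria share $s_1,\dots,s_K$, and that*
$$
Ns_K\ge N^\eta,\qquad Ns_K^L\le N^{-\eta}. \tag{E.1}
$$
*Then there are finitely supported priors $\Pi_\pm$ on $\mathcal G$ under which the laws of the data in scheme (S) are at total variation distance $o(1)$. Every $G'$ in the support of $\Pi_\pm$ satisfies*
$$
W_1(G',G_\pm)\le N^{-4\zeta+o(1)},\qquad|m_j(G')-m_j(G_\pm)|\le N^{o(1)}\big(N^{-4\zeta}s_K^{L\gamma}+N^{\zeta-1/2}s_K^{\gamma-1/2}\big). \tag{E.2}
$$

**Proof.** Let $G$ be either of $G_\pm$, and put $n_k=Ns_k$. By (E.1), $K=\log_L\log N+O(1)$ and $n_k\ge N^{10\zeta}$ for $k\le K$.

*Step 1: the prior.* Let $U$ be uniform on the vectors $u\in\mathbb Z^K$ with $|u_k|\le N^\zeta\sqrt{n_k}$. Lemma D.2 applies to $t=s+u/N$ with $\theta=N^{\zeta-1/2}$. By (D.2) and the Hahn–Banach theorem in $L^1[a,b]$, the functional $\Gamma_t-G$ on $V_t$ is represented by a function $h_u$ with $\|h_u\|_\infty\le N^{-4\zeta+o(1)}$.

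Thus $G_u=G+h_u\,dx$ belongs to $\mathcal G$ and satisfies $|dG_u/dG-1|\le\varepsilon$, where $\varepsilon=N^{-4\zeta+o(1)}$. By Lemma 3.1,
$$
Ns_k(G_u)=n_k+u_k,\qquad k\le K.
$$
The prior is the law of $G_U$. The first bound in (E.2) is immediate. The second follows from (D.3) and
$$
m_j(G_u)-m_j(G)=(G_u-G)(x^j-I_tx^j)+(\Gamma_t-G)(I_tx^j).
$$
Write $\mathbf Q^u$ and $\mathbf Q$ for $(Q_1,\dots,Q_K)$ under $G_u$ and $G$. All estimates below are uniform in $u$.

*Step 2: higher levels are empty.* With probability $1-o(1)$, every queue empties at some time in $[-\tau,0]$, where $\tau=(\log N)^2$. In that case $Q_{K+1}>0$ requires a task in this interval whose listed queues all had length at least $K$. By stationarity and (2.4), the expected number of such tasks under $G_u$ is
$$
\tau\lambda N\,\mathbb E\hat s_K^L\le C\tau N\big(t_K^L+\mathbb E(\hat s_K-t_K)^2\big)\le N^{o(1)}(N^{-\eta}+N^{-1/L}).
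$$
It therefore suffices to study $\mathbf Q^u$.

*Step 3: small shifts are invisible.* We claim that
$$
d_{TV}(\mathbf Q^u+v,\mathbf Q^u)=o(1)\quad\text{uniformly over }v\in\mathbb Z^K\text{ with }|v_k|\le N^{-\zeta}\sqrt{n_k}. \tag{E.3}
$$
Put $\Delta=N^{-\zeta}$. Let $A_k$ be the set of servers that hold exactly $k-1$ tasks at time $-\Delta$ and, if $k\ge2$, have residual service time above $a/2$. By (A.4), Lemma 2.1 and (B.2), with probability $1-o(1)$ we have $|A_k|\ge N^{1-o(1)}s_{k-1}$ for all $k\le K$.

Generate the arrivals in $(-\Delta,0]$ from candidates of rate $2N\lambda$, each retained by a fair coin. Call a candidate *$k$-isolated* if its list lies in $A_k$ and shares no server with the list of another candidate. Let $M_k$ be the number of these.

Given the past, the number of candidates with list in $A_k$ is Poisson with mean
$$
2\lambda\Delta N(|A_k|/N)^L\ge N^{-\zeta-o(1)}n_k.
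$$
The expected number of them that are not isolated is at most $2\lambda L^2\Delta$ times this mean. By the Chebyshev and Markov inequalities, $M_k\ge N^{-\zeta-o(1)}n_k$ for all $k\le K$ with probability $1-o(1)$.

For large $N$ we have $\Delta<a/2$. Retaining a $k$-isolated candidate then raises $Q_k$ at time 0 by one and changes no other count. Condition on everything except the coins of these candidates. Then $\mathbf Q^u$ is a fixed vector plus independent $\mathrm{Bin}(M_k,1/2)$ coordinates. A unit shift changes such a binomial law by at most $M_k^{-1/2}$ in total variation. Since $\sum_k|v_k|M_k^{-1/2}\le N^{-\zeta/2+o(1)}$, (E.3) follows.

*Step 4: changing $G$ to $G_u$ translates the histogram.* Couple the two service times of each task maximally. Given either time, the other differs from it with probability at most $\varepsilon$. Let $X$ and $X'$ be the two root lengths in Appendix B, and put $f=\mathbf 1\{X'\ge k\}-\mathbf 1\{X\ge k\}$. Then $N\,\mathbb Ef=u_k$.

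The two lengths agree unless some task of $\mathcal T$ has unequal service times. Condition on the tree and on one set of service times, and then use (B.1):
$$
\mathbb E|f|\le\varepsilon\,\mathbb E[|\mathcal T|;X\ge k]+\varepsilon\,\mathbb E[|\mathcal T|;X'\ge k]\le C\varepsilon(\tau s_k+e^{-c\tau}).
$$
By (B.2), the coupled networks satisfy
$$
\mathbb E|Q_k^u-Q_k-u_k|\le N^{-2\zeta+o(1)}\sqrt{n_k}. \tag{E.4}
$$

*Step 5: conclusion.* Let $\Xi$ be independent and uniform on the integer box in (E.3). Shifting the uniform law on an integer box of half-widths $w_k$ by an integer vector $v$ changes it by at most $\sum_k|v_k|/w_k$ in total variation. Write $\approx$ for total variation distance $o(1)$, and take $\mathbf Q$, $U$ and $\Xi$ independent. Then
$$
\mathbf Q^U\ \approx\ \mathbf Q^U+\Xi\ \approx\ \mathbf Q+U+\Xi\ \approx\ (\lfloor n_k\rfloor)_{k\le K}+U.
$$
The first step is (E.3). The second uses (E.4) and the shift bound for $\Xi$. The third uses the shift bound for $U$ and $\mathbb E|Q_k+\Xi_k-\lfloor n_k\rfloor|\le N^{o(1)}\sqrt{n_k}$. The last law is the same for $G_+$ and $G_-$. □

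Condition (E.1) excludes a level that is occupied by only a few queues. We can arrange it for every large $N$ by slightly lowering the arrival rate.

**Lemma E.2.** *In scheme (S), fix $G\in\mathcal G$ and $\delta\in(0,1)$. There is $\eta\in(0,1/3)$ such that, for every large $N$, the equilibrium of $G$ at some arrival rate in $[(1-\delta)\lambda,\lambda]$ satisfies (E.1) for some $K$.*

**Proof.** A shadow queue in the tree is idle with probability $1-\sigma$. A busy period in progress of age $y$, with $z$ specified arrival times, has density $(1-\sigma)(L\lambda)^ze^{-L\lambda y}$. So, relative to a measure not depending on $\lambda$, a tree $\mathcal T$ with $n$ tasks has density
$$
(1-\sigma)^{1+(L-1)n}\,\sigma^n\,e^{-\sigma Y/b},
$$
where $Y\le nb$ is the sum of the ages. The derivative of its logarithm with respect to $\log\lambda$ is at least
$$
n\,\frac{(1-\sigma)^2-(L-1)\sigma}{1-\sigma}-1\ge\frac n{(L+1)^2}-1.
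$$

If the root has length at least $k$, consider the last task that raised it to $k$. That task found $L$ queues of length at least $k-1$, determined by disjoint parts of $\mathcal T$. By induction, $n\ge L^{k-1}$. Consequently, for large $k$, lowering the rate to $(1-\delta)\lambda$ raises $\ell_k=\log(1/s_k)$ by at least $c\delta L^k$. Also $\ell_k$ is continuous in the rate, by Scheffé's lemma.

Condition (E.1) says that $(1+\eta)/L\le\ell_K/\log N\le1-\eta$. At rate $\lambda$, let $K$ be the first index with $\ell_K\ge(1-2\eta)(\log N)/L$. Lemma 2.1 gives $\ell_K\le(1-\eta)\log N$ for large $N$. It also gives $L^K\ge c\log N$, with $c$ independent of $\eta\in(0,1/3)$.

If $\ell_K\ge(1+\eta)(\log N)/L$, we are done. Otherwise lower the rate until equality holds. This requires an increase of at most $3\eta(\log N)/L$, which is available if $\eta$ is small enough in terms of $\delta$. Since $(1+\eta)/L\le1-\eta$, (E.1) then holds. □

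**Lower bound in Theorem 3.2.** Fix a small $\delta>0$ and an integer $d\ge1$.

We may choose the arrival rate in $[(1-\delta)\lambda,\lambda]$, depending on $N$. Indeed, let $w\in[1-\delta,1]$. A change of time unit turns the model with rate $w\lambda$ and support $[a/(1-\delta),b]$ into a submodel of the original one, and it multiplies $W_1$ by $w$. The resulting loss in the constant vanishes as $\delta\to0$. We continue to write $[a,b]$ for the smaller interval.

Let $\mu_0$ be the image under $x(\phi)$ of the probability law proportional to $\sin^{2d}\phi\,d\phi$ on the circle. Let $\mathsf U$ be the uniform law on $[a,b]$, and put $G_0=(1-\delta)\mu_0+\delta\mathsf U$. In scheme (S), choose the rate and $K$ by applying Lemma E.2 to $G_0$. In scheme (I), let $K$ be the first index with $s_K(G_0)^L\le N^{-2}$. In both cases $K\sim\log_L\log N$. Put $t=(s_k(G_0))_{k\le K}$.

Let $M=K+r+2d+3$. Define $\mu_+$ and $\mu_-$ like $\mu_0$, but with weights proportional to $\sin^{2d}\phi$ on the even and the odd multiples of $\pi/M$, respectively. Averaging over $M$ equally spaced points integrates trigonometric polynomials of degree below $M$ exactly. So $\mu_0$, $\mu_+$ and $\mu_-$ agree on polynomials of degree at most $K+r$.

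An atom $x(\phi)$ of $\mu_+$ lies at distance at least $\frac{\pi(b-a)}{2M}(|\sin\phi|-\frac\pi M)$ from the support of $\mu_-$. The weighted mean of $\sin^2\phi$ is $(2d+1)/(2d+2)$. Hence
$$
W_1(\mu_+,\mu_-)\ge\frac{\pi(b-a)}{2M}\Big(\frac{2d+1}{2d+2}-\frac\pi M\Big). \tag{E.5}
$$

By Lemma D.1(a), the functional $(1-\delta)(\mu_0-\mu_\pm)$ has norm at most $2e^{-K}$ on $(V_t,\|\cdot\|_1)$. By the Hahn–Banach theorem it is represented by a function $h_\pm$ with $\|h_\pm\|_\infty\le2e^{-K}$. Put
$$
G_\pm=(1-\delta)\mu_\pm+\delta\mathsf U+h_\pm\,dx.
$$
For large $N$ these are probability laws that dominate $\delta\mathsf U/2$ and agree with $G_0$ on $V_t$. By Lemma 3.1, both equilibria begin with $t$. Also
$$
W_1(G_+,G_-)\ge(1-\delta)W_1(\mu_+,\mu_-)-Ce^{-K}.
$$

Use point priors at $G_\pm$ in scheme (I), and the priors of Lemma E.1 in scheme (S). In each case the two laws of the data are at total variation distance $o(1)$. The triangle inequality, (E.2) and (E.5) show that every estimator has maximal risk at least
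$$
\frac{1-o(1)}2\big(W_1(G_+,G_-)-o(1/K)\big)\ge(1-\delta-o(1))\,\frac{2d+1}{2d+2}\cdot\frac{\pi(b-a)}{4\log_L\log N}.
$$
Let $N\to\infty$, and then let $\delta\to0$ and $d\to\infty$.

**Theorem 3.3(b).** It suffices to treat small $\eta$. Let $G_+=\mathsf U$ and $s=s(G_+)$, and let $K\to\infty$ with $N=\lfloor s_K^{-L/(1+\eta)}\rfloor$. Then (E.1) holds and $s_K^L\sim N^{-1-\eta}$.

Take $t=(s_1,\dots,s_K)$ and $\varphi(x)=((x-a)(b-x))^{K+1}$. On $[a,b]$ let $h=\mathcal D^\dagger\varphi$, where $\mathcal D^\dagger$ is $\mathcal D$ with $D$ replaced by $-D$. Integration by parts gives $\int_a^bhf=\int_a^b\varphi\,\mathcal Df$ for smooth $f$. So $h$ annihilates $V_t$, while Lemma D.1(c) gives
$$
\int_a^bh(x)\,x^j\,dx\ge e^{-CK}\Lambda_{K-j+2}.
$$

Since $\|h\|_\infty\le e^{CK^2}$, the measure $G_-=G_++e^{-C'K^2}h\,dx$ is a probability law dominating $\mathsf U/2$ for a suitable $C'$. Its equilibrium begins with $t$. By Lemma 2.1,
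$$
m_j(G_-)-m_j(G_+)\ge N^{-o(1)}s_K^{L\gamma}=N^{-\gamma(1+\eta)-o(1)}. \tag{E.6}
$$

In scheme (S), divide the two terms in the moment bound of (E.2) by the right side of (E.6). The first ratio is $N^{-4\zeta+o(1)}$. The second is $N^{\chi+o(1)}$, where
$$
\chi=\frac\eta{10}-\frac12+(1+\eta)\Big(\gamma+\frac{1/2-\gamma}L\Big).
$$
As $\eta\to0$, $\chi$ tends to $-(1/2-\gamma)(1-1/L)<0$. So both ratios vanish when $\eta$ is small.

In either scheme we thus have two priors whose data laws are at total variation distance $o(1)$, and whose values of $m_j$ are more than $2N^{-\gamma-\eta}$ apart. Under at least one of them, any estimator errs by more than $N^{-\gamma-\eta}$ with probability at least $1/2-o(1)$.
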